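\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{rem}{Remark}
\renewcommand{\P}{\mathsf{P}}
\newcommand{\E}{\mathsf{E}}

\title{A Short Stability Proof for the GI/G/c/K Retrial Queue\\ with Constant Retrial Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a GI/G/c/K queue whose blocked jobs wait in an orbit. A non-empty orbit makes retrials at a constant exponential rate, and interarrival and service times have finite means. Suppose that an interarrival time exceeds a service time with positive probability, and that the arrival rate is below the throughput of an associated loss system. A theorem of Avrachenkov and Morozov states that the system is then positive recurrent from every initial state. It also gives a limiting distribution at arrival instants and, for non-lattice input, in continuous time. We give a short proof of the whole theorem. Postponing admissions never brings a departure forward, so the system is dominated by one that serves the jobs in blocks of fixed size. The backlog between blocks is a Markov chain on the non-negative integers, and one drift inequality shows that it reaches zero in finite mean time.

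\medskip\noindent
{\bf Key-words:} Retrial Queue, Constant Retrial Rate, Monotonicity, Regeneration, Stochastic Stability
\end{abstract}

\section{Introduction}

We study a retrial system formed by a GI/G/c/K primary queue and an orbit of unlimited size. The primary queue holds at most $K$ jobs, which $c$ identical servers process in order of admission, $1\le c\le K<\infty$. Jobs arrive at the instants $0=t_1\le t_2\le\cdots$. The interarrival times $\tau_n=t_{n+1}-t_n$ are i.i.d.\ copies of a variable $\tau$ with mean $1/\lambda\in(0,\infty)$, and the service times $S_n$ are i.i.d.\ copies of a variable $S$ with finite mean. A job that finds no room goes to the orbit. While the orbit is non-empty, it makes retrials at exponential intervals with rate $\mu_0>0$, whatever its size. A retrial moves one job to the primary queue if there is room, and has no effect otherwise. Interarrival, service and retrial times are mutually independent.

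In \cite{F86} Fayolle introduced the constant retrial rate and found the stability condition for an M/G/1/1 primary queue. The M/M/c/c case was treated by Artalejo, G\'omez-Corral and Neuts in \cite{AGN01}, and the M/M/1/K case by Avrachenkov and Yechiali in \cite{AY08}. In \cite{AM10} Avrachenkov and Morozov obtained sufficient stability conditions for the general model above; the journal version is \cite{AM14}. In \cite{AMS16} Avrachenkov, Morozov and Steyaert treated several classes of jobs by means of a majorizing system. (In general their comparison needs a lower bound on the failure rate of the service times; see the discussion in \cite[Section~4]{AMN21}.) In \cite{Af18} Afanaseva obtained stability conditions for multiserver retrial systems with regenerative input by synchronizing the input with an auxiliary service process.

In this work we give a new proof of Theorem~1 of \cite{AM10}, with the same hypotheses and conclusions. The original proof compares the numbers of rejections in two systems and deduces from a workload balance that the orbit is often empty. It then passes from an empty orbit to an empty system, using tightness of the residual times and the limiting behavior of the forward regeneration time. A non-zero initial state requires a further occupation-time argument. We instead observe a slower system only at instants when its primary queue is empty. At those instants the state is a single integer. No residual times have to be controlled, and all initial states are treated together.

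The method has classical sources. The pathwise comparison is an induction of the kind used for multiserver queues by Kiefer and Wolfowitz \cite{KW55} and by Sonderman \cite{S79}. The ideas of serving jobs one at a time for a crude bound, and in long blocks for a sharp one, are taken from the work of Baccelli and Foss on the saturation rule; see \cite{BF95} and especially \cite[Section~2.5]{BF04}. The drift argument is Foster's \cite{F53}. The results of \cite{BF95,BF04} do not apply directly, because they need monotonicity in the arrival instants, and this fails here. For $c=K=1$, a job arriving just before a service completion goes to the orbit, while one arriving just after it is served at once. The observation behind our proof is that monotonicity is restored if the arrival and retrial instants are kept fixed and only the \emph{admissions} are postponed.

Section~2 contains the theorem and its proof. Section~3 recalls the explicit form of the condition for some primary queues, and Section~4 concludes.

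\section{Stability analysis}

Denote the retrial system by $\Sigma$. Its basic process is the right-continuous process $X(t)=(M(t),W(t))$. Here $M(t)$ counts the jobs in the orbit or in the buffer, and $W(t)$ is the sum of the remaining service times at the servers. Let $X_k=X(t_k^-)$ be the state found by the $k$-th arrival. As usual, a departure is processed before a simultaneous arrival. If $\P(\tau=0)>0$, simultaneous arrivals are processed in order of their indices, and $X_k$ is read accordingly. The initial state may be any configuration of finitely many jobs with finite remaining service times.

The system regenerates whenever an arrival finds $X_k=(0,0)$. Let $\beta_1$ be the first such index, and $T_1$ the first positive regeneration instant. Let $\beta$ be the number of arrivals in a generic regeneration cycle, and $T$ its length. The system is called {\it positive recurrent} if
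\begin{equation}\label{pr}
\E\beta<\infty,\qquad \E T<\infty,\qquad\text{and}\qquad \beta_1<\infty,\quad T_1<\infty\quad\text{with probability 1 (w.p.1).}
\end{equation}

Put $\Lambda(t)=\#\{k:t_k\le t\}$ and $H(t)=\E\Lambda(t)$. A distribution is non-lattice if it is not concentrated on $h\mathbb Z$ for any $h>0$. Besides the strong law of large numbers and Wald's identity, we use the following textbook facts \cite[Chapters V and VI]{As03}.
\begin{itemize}
\item[(R1)] The function $H$ is finite, $H(t)/t\to\lambda$, and $\Lambda(t)/t\to\lambda$ w.p.1 as $t\to\infty$.
\item[(R2)] If $\tau$ is non-lattice, then $H(t)-H(t-\delta)\to\lambda\delta$ for each $\delta>0$ (Blackwell's theorem).
\item[(R3)] Consider a regenerative process in $\mathbb R^d$ whose delay is finite w.p.1 and whose cycle length has finite mean. In discrete time, it converges in distribution if the cycle length is aperiodic. In continuous time, it does so if the paths are right-continuous and the cycle length is non-lattice.
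\end{itemize}
Facts (R2) and (R3) are needed only for the limiting distributions.

We realize $\Sigma$ in the following way, which does not change the law of $X$. Take an independent Poisson process of rate $\mu_0$ and call its points {\it ticks}. Each tick that finds the orbit non-empty is a retrial. Arrivals and ticks together are called {\it epochs}, and are ordered as they are processed. The service time $S_n$ is given to the $n$-th job {\it admitted} to the primary queue.

The auxiliary loss system $\hat\Theta$ is the primary queue alone. It starts empty, is offered a job at {\it every} epoch, and loses the jobs that find it full. Let $\hat A(t)$ and $\hat R(t)$ be the numbers of jobs offered and lost in $[0,t]$. As in \cite{AM10}, the loss probability is the constant
\begin{equation}\label{loss}
\P_{loss}=\lim_{t\to\infty}\hat R(t)/\hat A(t)\qquad\text{w.p.1}.
\end{equation}
Since $\hat A(t)/t\to\lambda+\mu_0$, the throughput of $\hat\Theta$ is $\gamma:=(\lambda+\mu_0)(1-\P_{loss})$. In particular,
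\begin{equation}\label{thr}
\liminf_{t\to\infty}\frac{\hat A(t)-\hat R(t)}{t}\ge\gamma\qquad\text{w.p.1}.
\end{equation}

\begin{rem}
Under condition (\ref{c1}) below, the limit (\ref{loss}) exists and equals the stationary loss probability \cite[Section~2]{AM10}. This fact only serves to state the hypothesis in its usual form. The proof uses nothing about $\P_{loss}$ except (\ref{thr}), so $\P_{loss}$ may be replaced in the theorem by any constant that bounds $\limsup\hat R(t)/\hat A(t)$ from above w.p.1.
\end{rem}

\begin{thm}[Avrachenkov and Morozov \cite{AM10}]\label{main}
Suppose that
\begin{equation}\label{c1}
\P(\tau>S)>0
\end{equation}
and that
\begin{equation}\label{c2}
(\lambda+\mu_0)\P_{loss}<\mu_0,\qquad\text{or equivalently}\qquad\lambda<\gamma .
\end{equation}
Then (\ref{pr}) holds for every initial state, and $X_n$ converges in distribution as $n\to\infty$. If $\tau$ is also non-lattice, then $X(t)$ converges in distribution as $t\to\infty$.
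\end{thm}

\noindent{\it Proof.} {\bf Step 1. Postponing admissions never helps.}
Let $n_0$ be the initial orbit size. Number the initial orbit jobs $1,\dots,n_0$, and give the number $n_0+k$ to the job arriving at $t_k$. At an epoch, $\Sigma$ admits one job exactly when there is room and some job that has arrived, possibly at this very epoch, is not yet admitted. Since service times are attached to admissions, $X$ does not depend on which of these jobs enters. We let it be the one with the smallest number. Thus job $n$ has service time $S_n$, and its admission epoch $a_n$ is the {\it first} epoch that
\begin{itemize}
\item[(i)] comes after the admission epoch of job $n-1$ (if $n>1$);
\item[(ii)] does not precede the arrival of job $n$ (if $n>n_0$);
\item[(iii)] finds fewer than $K$ jobs in the primary queue.
\end{itemize}
A {\it delayed version} of $\Sigma$ has the same initial state, epochs and service times. It admits job $n$ at {\it some} epoch $a_n'$ satisfying (i)--(iii) for that version. We claim that the admission epochs, and the departure instants $d_n$ and $d_n'$, satisfy on every sample path
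\begin{equation}\label{mono}
a_n\le a_n',\qquad d_n\le d_n',\qquad n\ge1 .
\end{equation}

The jobs initially in the primary queue leave both systems at the same instants. Call them, together with jobs $1,\dots,n-1$, the predecessors of job $n$, and assume (\ref{mono}) for all smaller indices. By epoch $a_n'$ both systems have admitted all the predecessors. From then on, each predecessor present in $\Sigma$ is also present in the delayed version. Hence, unless $\Sigma$ has already admitted job $n$, the epoch $a_n'$ satisfies (i)--(iii) for $\Sigma$. This gives $a_n\le a_n'$. In either system, the service of job $n$ starts as soon as it is admitted and fewer than $c$ predecessors are present. This happens no later in $\Sigma$, so $d_n\le d_n'$.

\medskip\noindent{\bf Step 2. One block of jobs.}
Start $\Sigma$ with an empty primary queue and $q$ jobs in the orbit. Let $Z_m(q)=\max(d_1,\dots,d_m)$, and let
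\[
B_m(q)=\Lambda(Z_m(q))
\]
be the number of arrivals until the first $m$ jobs have all left. Later jobs have no influence on these $m$ jobs. If $q\ge m$, then (ii) is void for them, and they move exactly as the first $m$ jobs admitted by $\hat\Theta$. In that case the two variables do not depend on $q$, and we write $\hat Z_m$ and $\hat B_m$. We show that for every sufficiently large $m$ there is $p>0$ such that
\begin{align}
\E B_m(q)&<\infty\quad\text{for all }q\ge0,\label{A}\\
\E\hat B_m&<m,\label{B}\\
\P(B_m(q)<m)&\ge p\quad\text{for all }q\ge1.\label{C}
\end{align}

All three use the following crude bound. Job $j$ is available from the instant $r_j=t_{\max(j-q,1)}$. Consider the delayed version that admits job $j$ at the first tick strictly after $\max(d'_{j-1},r_j)$, where $d_0'=0$. Let $\xi_j$ be the wait for that tick. Condition on all arrival and service times and apply the strong Markov property of the Poisson process. This shows that the $\xi_j$ are i.i.d.\ exponential with rate $\mu_0$ and independent of the arrival and service times. So the variables $\sigma_j=\xi_j+S_j$ are i.i.d.\ and independent of the arrivals. Their generic element $\sigma$ has finite mean, and its law does not depend on $q$. Since $d_j'=\max(d_{j-1}',r_j)+\sigma_j$, inequality (\ref{mono}) gives
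\begin{equation}\label{crude}
Z_m(q)\le d_m'=\max_{1\le j\le m}(r_j+\sigma_j+\dots+\sigma_m).
\end{equation}
Put $U_m=\sigma_1+\dots+\sigma_m$. By (R1), for each $\delta>0$ there is a constant $C_\delta$ with $|H(x)-\lambda x|\le\delta x+C_\delta$ for all $x\ge0$. Therefore $\E\Lambda(U_m)=\E H(U_m)$ is finite, and
\begin{equation}\label{dom}
\frac{\E\Lambda(U_m)}{m}\to\lambda\E\sigma,\qquad\text{while}\qquad\frac{\Lambda(U_m)}{m}\to\lambda\E\sigma\quad\text{w.p.1}.
\end{equation}

{\it Proof of (\ref{A}).} By (\ref{crude}), $\E B_m(q)\le\E\Lambda(t_m+U_m)=m-1+\E H(U_m)<\infty$.

\smallskip
{\it Proof of (\ref{B}).} Let $\hat a_m$ be the instant of the $m$-th admission in $\hat\Theta$. By (\ref{thr}), $\limsup\hat a_m/m\le1/\gamma$ w.p.1. At that instant at most $K$ of the first $m$ jobs remain, and at least one of them is in service until all have left. Hence
\[
\hat Z_m\le\hat a_m+K\max_{j\le m}S_j .
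\]
The maximum is $o(m)$ w.p.1, because $\E S<\infty$ implies $S_m/m\to0$. So $\limsup\hat B_m/m\le\lambda/\gamma$ w.p.1. Also, (\ref{crude}) with all $r_j=0$ gives $\hat B_m\le\Lambda(U_m)$ for every $m$. Apply Fatou's lemma to $(\Lambda(U_m)-\hat B_m)/m\ge0$ and use (\ref{dom}). We obtain $\limsup\E\hat B_m/m\le\lambda/\gamma$, which is less than $1$ by (\ref{c2}).

\smallskip
{\it Proof of (\ref{C}).} An exponential variable is arbitrarily small with positive probability. So by (\ref{c1}) there are numbers $s<u$ with $\P(\sigma\le s)>0$ and $\P(\tau\ge u)>0$. Let $m$ be so large that $ms<(m-1)u$. The event
\[
\{\sigma_1,\dots,\sigma_m\le s,\quad \tau_1,\dots,\tau_{m-1}\ge u\}
\]
has a probability $p>0$ that does not depend on $q$. On this event, the term $j=1$ in (\ref{crude}) is at most $ms<t_m$. If $q\ge1$ and $j\ge2$, then $r_j\le t_{j-1}$, so the $j$-th term is at most $t_{j-1}+(m-j+1)s<t_m$. Thus $Z_m(q)<t_m$, which means that $B_m(q)<m$.

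\medskip\noindent{\bf Step 3. Service in blocks.}
Fix $m$ and $p$ as in Step~2, and let the initial state be arbitrary. We define a delayed version of $\Sigma$ that works in rounds $i=0,1,\dots$, where round $i$ opens with arrival number $k_i$. Put $k_0=1$ if the primary queue is initially empty. Otherwise let $k_0$ be the index of the first arrival strictly after the jobs initially in the primary queue have left. In round $i$ only the jobs $im+1,\dots,(i+1)m$ are admitted. Each enters at the first epoch, from arrival $k_i$ on, that satisfies (i)--(iii). Let $k_{i+1}$ be the index of the first arrival strictly after these $m$ jobs have left.

In this version, arrival $k_i$ finds the primary queue empty and
\[
Q_i=n_0+k_i-1-im\ge0
\]
jobs in the orbit. If $Q_i=0$, then all earlier jobs have left the delayed version before $t_{k_i}$. By (\ref{mono}) they have left $\Sigma$ as well, so
\begin{equation}\label{zero}
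Q_i=0\quad\Longrightarrow\quad X_{k_i}=(0,0).
\end{equation}

The event $\{k_i=k\}$, and the values of $Q_0,\dots,Q_i$ on it, are determined by the initial state, $\tau_1,\dots,\tau_{k-1}$, the ticks in $[0,t_k]$, and $S_1,\dots,S_{im}$. Hence the remaining interarrival times, ticks and service times, seen from $t_{k_i}$, form an independent copy of the original ones. Round $i$ is therefore the block of Step~2 with $q=Q_i$. Thus $\{Q_i\}$ is a Markov chain on $\{0,1,\dots\}$, and its increment $k_{i+1}-k_i-m$ from state $q$ is distributed as $B_m(q)-m$.

Write $\E_q$ for expectation given $Q_0=q$. Put $\varepsilon=m-\E\hat B_m>0$ and $\theta=p/2$, and for a constant $C>0$ let
\[
V(q)=q+C(1-\theta^q)\ge0 .
\]
For $q\ge1$, (\ref{C}) gives $\E_q\theta^{Q_1}\ge p\theta^{q-1}=2\theta^q$. Hence
\begin{equation}\label{drift}
\E_qV(Q_1)-V(q)\le\E B_m(q)-m-C\theta^q\le-\varepsilon,\qquad q\ge1 .
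\end{equation}
For $q\ge m$ the last inequality holds by the definition of $\varepsilon$. For the finitely many other $q$ it holds by (\ref{A}), once $C$ is large enough.

Let $\kappa=\inf\{i\ge1:Q_i=0\}$. Summing (\ref{drift}) over the steps before $\min(\kappa,n)$ gives $\varepsilon\,\E_q\min(\kappa,n)\le V(q)$ for $q\ge1$. Letting $n\to\infty$, and using (\ref{A}) for $q=0$, we get
\[
\E_q\kappa\le V(q)/\varepsilon\quad(q\ge1),\qquad \E_0\kappa\le1+\E_0V(Q_1)/\varepsilon<\infty .
\]
So from any starting point the chain visits $0$ infinitely often w.p.1. By (\ref{zero}), $\beta_1$ and $T_1$ are finite w.p.1. If $\Sigma$ starts empty, then $Q_0=0$, and arrival $k_\kappa=m\kappa+1$ finds $\Sigma$ empty. Hence $\beta\le m\kappa$ and $\E\beta<\infty$. Wald's identity gives $\E T=\E\beta/\lambda<\infty$. This proves (\ref{pr}).

\medskip\noindent{\bf Step 4. Limiting distributions.}
Since $\P(\beta=1)\ge\P(\tau>S)>0$, the cycle length $\beta$ is aperiodic, and $X_n$ converges by (R3). Now let $\tau$ be non-lattice, and suppose that $T\in h\mathbb Z$ w.p.1 for some $h>0$. If $\Sigma$ starts empty, then every regeneration is an arrival at a point of $h\mathbb Z$. By (R2) with $\delta$ arbitrarily small, the mean number of arrivals at the point $jh$ tends to $0$ as $j\to\infty$. So the mean number of regenerations in $[0,t]$ is $o(t)$. But (R1), applied to the regeneration instants, shows that this mean is asymptotic to $t/\E T$, a contradiction. Hence $T$ is non-lattice, and $X(t)$ converges by (R3).
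\hfill\rule{1.5ex}{1.5ex}

\begin{rem}
Step~1 also shows that the threshold in (\ref{c2}) cannot be raised. Its argument allows $n_0=\infty$, and $\hat\Theta$ is the primary queue of the system with an infinite orbit. The initially empty system $\Sigma$ makes the admissions of a delayed version of that system. It therefore admits at most $\hat A(t)-\hat R(t)$ jobs in $[0,t]$. If (\ref{loss}) holds and $\lambda>\gamma$, its orbit size $N(t)$ satisfies $\liminf N(t)/t\ge\lambda-\gamma>0$ w.p.1. We make no claim about the case $\lambda=\gamma$.
\end{rem}

\section{Application to particular queueing models}

For Poisson input, condition (\ref{c1}) holds automatically and $\tau$ is non-lattice. The system $\hat\Theta$ is then an M/G/c/K queue with offered load $\rho=(\lambda+\mu_0)\E S$. We recall two cases from \cite{AM10} in which (\ref{c2}) is explicit.

\subsection{Markovian case M/M/c/K}

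The number of jobs in $\hat\Theta$ is a birth-and-death process with stationary weights $\pi_n=\rho^n/\prod_{j=1}^n\min(j,c)$, $0\le n\le K$. Condition (\ref{c2}) reads
\begin{equation}\label{mark}
\frac{\pi_K}{\pi_0+\dots+\pi_K}<\frac{\mu_0}{\lambda+\mu_0}.
\end{equation}

\subsection{Erlang model}

For $K=c$ the left side of (\ref{mark}) is Erlang's loss formula, which is valid for every service distribution with finite mean. So (\ref{mark}) also covers the M/G/c/c primary queue. For $c=1$ it reduces to Fayolle's condition $\lambda(\lambda+\mu_0)\E S<\mu_0$.

\section{Conclusion}

We have proved the stability theorem of \cite{AM10} under its original conditions (\ref{c1}) and (\ref{c2}), by comparing the retrial queue with a system that serves jobs in blocks. Each condition has one role in the comparison. Condition (\ref{c2}) makes a large backlog decrease on average over a long block. Condition (\ref{c1}) gives every positive backlog a chance to decrease. Together they yield the drift inequality (\ref{drift}), from which both the finite mean cycle length and the regeneration from an arbitrary initial state follow.

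\end{document}
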